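# Regular subgradients and multiplier rules for DC programs in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuzzy calculus of regular (Fréchet) subgradients holds for all lower semicontinuous functions only in Asplund spaces. We show that for differences of convex functions neither the space nor the convex part matters. The calculus holds in every Banach space, with norm estimates, as soon as the subtracted function (the control) is an Asplund function. Conversely, if it holds for all controls below a given continuous convex function, then that function is Asplund. The main tool is a minimax principle, which also gives multiplier rules for constrained DC programs with a nondifferentiable control. For stochastic programming, we prove that expectation preserves Asplund controls, and likewise Fréchet differentiable ones, exactly when the space contains no complemented copy of $\ell_1$.

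## 1 Introduction

Optimality conditions for nonsmooth problems in infinite dimensions rest on two theories. Convex analysis works in every Banach space, thanks to the theorems of Hahn–Banach and Brøndsted–Rockafellar [3]. The nonconvex theory built on the regular subdifferential has a fuzzy calculus if and only if the space is Asplund [8, 11, 15]. This excludes $C[0,1]$, $L^1$ and $L^\infty$, which are natural decision spaces in control and in stochastic programming. There one usually passes to larger objects, such as the Clarke subdifferential; see [10] for a recent instance.

Correa, López and Pérez-Aros [6] proposed to keep the regular subdifferential and coderivative outside Asplund spaces by restricting the data. Their objective and scalarized constraints become convex after the addition of a common convex function $h$, called the control. Their local multiplier rules assume that $h$ is differentiable at the solution. The regular subdifferentials are then translates of convex ones. For a nonsmooth control this reduction is unavailable, and some hypothesis is needed: the function $-\|\cdot\|$ on $\ell_1$ has no regular subgradient anywhere.

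This paper determines how far their programme extends. A continuous convex function is an *Asplund function* if its restriction to each separable subspace has a separable set of subgradients. Such functions have been studied in connection with generic differentiability [4, 20]. They may be far from smooth, and they abound on non-Asplund spaces; an example on $C[0,1]$ is $x\mapsto\int_0^1|x(t)|\,dt$. Our main result is the following minimax principle.

*Let $\Lambda$ be a pointwise compact convex family of equi-Lipschitz functions on a Banach space. Let $f$ be lower semicontinuous, and suppose that the functions $f+\phi$, $\phi\in\Lambda$, have a common Asplund control. Near every local minimizer of $f+\max_\Lambda\phi$, a single almost active function $f+\phi$ has a regular subgradient of arbitrarily small norm.*

The principle yields a nonconvex Brøndsted–Rockafellar theorem, error bounds, the fuzzy sum rule, and multiplier rules with an arbitrary constraint space. Each conclusion is stated in terms of the data, with no reference to a DC decomposition. The hypothesis is sharp in the following sense: the calculus holds for all controls below $h$ if and only if $h$ is Asplund.

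In stochastic programming the control is an expectation, so one must know which properties it inherits from the integrand. Vallée and Zălinescu [21] asked whether Fréchet differentiability passes to series of convex functions. Correa, Hantoute and Pérez-Aros [5] gave a counterexample in $\ell_1$, and accordingly the differentiability of the expectation is an assumption in [6]. We prove that complemented copies of $\ell_1$ are the only obstruction, both for differentiability and for the Asplund property.

Earlier calculi of Fréchet type outside Asplund spaces include [14], where suitable regular subdifferentials are assumed to be nonempty, and [9], which uses modified subdifferentials in Asplund generated spaces. The classical proofs in Asplund spaces combine separable reduction with a smooth penalty. Our spaces need not have any smooth bump function, and we use a continuation argument instead (Lemma 3.4). Its only ingredients are Ekeland's principle, convex minimax and a fragmentation argument going back to Jayne and Rogers [12].

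Section 2 collects notation and the basic facts on Asplund functions. Section 3 contains the minimax principle (Theorem 3.2), the calculus rules and the converse (Theorem 3.7). Section 4 treats abstract and conic constraints. Section 5 gives applications to infinite, semidefinite and stochastic programming; its main result is Theorem 5.2.

## 2 Notation and preliminary results

### 2.1 Tools from convex and variational analysis

Throughout, $X$ is a real Banach space, $\mathbb B(x,r)$ is a closed ball, and $\mathbb B^*$ is the closed unit ball of $X^*$. We write $\Delta_2$ for the unit simplex of $\mathbb R^2$ and $N_Q$ for the normal cone to a convex set $Q$. The set of proper convex lower semicontinuous (lsc) functions is $\Gamma_0(X)$.

A *control* is a continuous convex function $h:X\to\mathbb R$. As in [6], $\Gamma_h(X)$ is the set of functions $f$ with $f+h\in\Gamma_0(X)$. Let $Y$ be a locally convex space and $\mathcal B\subset Y^*$. A mapping $\Phi:X\to Y\cup\{\infty_Y\}$ belongs to $\Gamma_h(X,Y,\mathcal B)$ if $\langle\lambda^*,\Phi\rangle\in\Gamma_h(X)$ for every $\lambda^*\in\mathcal B$. Here the scalarization equals $+\infty$ outside $\operatorname{dom}\Phi$.

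A function in $\Gamma_h(X)$ is Lipschitz near each interior point of its domain. Similarly, if $\mathcal B$ is $w^*$-compact, the functions $\langle\lambda^*,\Phi\rangle$, $\lambda^*\in\mathcal B$, are equi-Lipschitz near each $\bar x\in\operatorname{int}\operatorname{dom}\Phi$. Indeed, the convex functions $\langle\lambda^*,\Phi\rangle+h$ are uniformly bounded below at $\bar x$. Their supremum is convex, lsc and finite near $\bar x$, hence bounded above near $\bar x$.

For $\rho\ge0$ and $x\in\operatorname{dom}f$ we put
$$\hat\partial_\rho f(x):=\Big\{x^*\in X^*:\ \liminf_{y\to x}\frac{f(y)-f(x)-\langle x^*,y-x\rangle}{\|y-x\|}\ge-\rho\Big\}.$$
The *regular subdifferential* is $\hat\partial f:=\hat\partial_0f$. As in [6], the *regular coderivative* is $\hat D^*\Phi(x)(\lambda^*):=\hat\partial\langle\lambda^*,\Phi\rangle(x)$. We also write
$$d_f(x,y):=\|x-y\|+|f(x)-f(y)|.$$

We use two classical results.

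*Ekeland's principle* [7]. Let $F$ be lsc and bounded below on a closed set $V\subset X$. Given $w\in V$ with $F(w)<+\infty$ and a rate $\kappa>0$, there is $z\in V$ such that
$$F(z)+\kappa\|z-w\|\le F(w),\qquad F(y)+\kappa\|y-z\|\ge F(z)\quad\text{for all }y\in V.$$

*The minimax theorem* (see [22, Section 2.10]). Let $C$ be convex and $K$ be compact and convex. If $\Theta:C\times K\to\mathbb R$ is convex in the first variable, and affine and continuous in the second, then $\inf_C\max_K\Theta=\max_K\inf_C\Theta$.

### 2.2 Asplund functions and basic properties

A set $A\subset X^*$ is *fragmented* if each of its nonempty subsets has nonempty relatively $w^*$-open subsets of arbitrarily small norm diameter. A *dyadic tree* is a family $(a_s)$, indexed by finite binary words, with $a_s=\frac12(a_{s0}+a_{s1})$. We recall some characterizations of the Radon–Nikodým property.

**Proposition 2.1** ([16, 17, 18]; see [2, Chapters 2 and 4]). *For a $w^*$-compact convex set $A\subset X^*$ the following are equivalent:*

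a) *for every separable closed subspace $Z\subset X$, the set of restrictions $A|_Z$ is norm separable;*

b) *$A$ is fragmented;*

c) *every dyadic tree in $A$ satisfies $2^{-n}\sum_{|s|=n}\|a_{s0}-a_{s1}\|\to0$.*

**Definition 2.2.** A control $h$ is an *Asplund function* if the range of $\partial(h|_Z)$ is norm separable in $Z^*$ for every separable closed subspace $Z\subset X$.

The following properties are essentially known [4, 20].

**Proposition 2.3.**

a) *A control $h$ is Asplund if and only if all the sets $A_n:=\{x^*:h^*(x^*)\le n\}$ are fragmented.*

b) *Positive multiples, finite sums, finite maxima and continuous convex minorants of Asplund functions are Asplund. So are their compositions with continuous affine mappings.*

c) *A control is Asplund if it is everywhere Fréchet differentiable, or if it has the form $k\circ T$, where $T$ is a bounded operator into an Asplund space and $k$ is a control on that space.*

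*Proof.* a) The sets $A_n$ are convex, and they are $w^*$-compact because $h$ is continuous at $0$. The theorems of Hahn–Banach and Brøndsted–Rockafellar give
$$\partial(h|_Z)(Z)\subset\bigcup_nA_n|_Z\subset\operatorname{dom}(h|_Z)^*\subset\operatorname{cl}\,\partial(h|_Z)(Z).$$
Now apply Proposition 2.1.

b) If $k\le h$, then $k^*\ge h^*$, so a) applies. The other assertions follow from the convex subdifferential calculus on separable subspaces.

c) The derivative of an everywhere Fréchet differentiable convex function is norm continuous. Separable subspaces of an Asplund space have separable duals, so $k$ is Asplund and b) applies. ∎

The next lemma is the only property of Asplund functions used in the proof of the minimax principle. The argument is that of [12].

**Lemma 2.4.** *Let $h$ be an Asplund function, let $S\subset X$ be nonempty, and let $\varepsilon>0$. There are $x\in S$ and $a\in\partial h(x)$ such that*
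$$h(y)-h(x)\le\langle a,y-x\rangle+\varepsilon\|y-x\|\quad\text{for all }y\in S\text{ near }x.$$

*Proof.* After intersecting $S$ with a small open ball, we may assume that $\partial h(S)\subset A_n$ for some $n$. By Zorn's lemma there is a minimal $w^*$-compact set $K\subset A_n$ which meets $\partial h(y)$ for every $y\in S$. Take a $w^*$-open set $O$ such that $K\cap O$ is nonempty and has diameter at most $\varepsilon$.

By minimality, $\partial h(x)$ misses $K\setminus O$ for some $x\in S$. Since $\partial h$ is norm-to-$w^*$ upper semicontinuous, the same holds at all points near $x$. So for $y\in S$ near $x$ there is $a_y\in\partial h(y)\cap K\cap O$. Put $a:=a_x$ and use $h(y)-h(x)\le\langle a_y,y-x\rangle$. ∎

## 3 Calculus for DC functions with an Asplund control

### 3.1 A minimax principle

**Definition 3.1.** Let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc, $h$ a control and $U$ a closed ball. A nonempty set $\Lambda$ of real functions on $U$ is *admissible for $(f,h)$* if:

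i) $\Lambda$ is convex and compact for pointwise convergence;

ii) its members have a common Lipschitz constant $L$;

iii) $f+\phi+h$ is convex on $U$ for every $\phi\in\Lambda$.

**Theorem 3.2.** *Let $h$ be an Asplund function on a Banach space $X$, and let $\Lambda$ be admissible for $(f,h)$ on a ball $U$ centred at $\bar x\in\operatorname{dom}f$. Suppose that $\bar x$ is a local minimizer of $f+M$, where $M:=\max_{\phi\in\Lambda}\phi$. Then for every $\varepsilon>0$ there are $\phi\in\Lambda$ and $x\in\operatorname{int}U$ such that*
$$d_f(x,\bar x)\le\varepsilon,\qquad\phi(\bar x)\ge M(\bar x)-\varepsilon,\qquad0\in\hat\partial(f+\phi)(x)+\varepsilon\mathbb B^*.$$

**Remark 3.3** (before the proof). For $f=g-h$, treating $g$ and $h$ separately produces elements of $\partial g(x_1)-\partial h(x_2)$. These can be far from all subgradients of $f$, as the decomposition $x=(x+|x|)-|x|$ on $\mathbb R$ shows. Nor can one work only at points where $h$ is differentiable. For $|x|=2|x|-|x|$, the only point with a small subgradient is the kink of $h$.

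For an admissible $\Lambda$, $x\in U\cap\operatorname{dom}f$ and $y\in U$, put
$$G_\Lambda(x,y):=f(y)-f(x)+\max_{\phi\in\Lambda}\big(\phi(y)-\phi(x)\big).$$
This expression is affine in $\Lambda$ under convex combinations of sets. For $z\in U\cap\operatorname{dom}f$ it satisfies
$$G_\Lambda(x,y)\le G_\Lambda(x,z)+G_\Lambda(z,y).\tag{1}$$
We regard elements of $X^*$ as functions on $U$. Then $\Lambda+\delta\mathbb B^*$ is admissible, and $G_{\Lambda+\delta\mathbb B^*}(x,y)=G_\Lambda(x,y)+\delta\|y-x\|$.

The key step is that the family can be halved at an arbitrarily small cost.

**Lemma 3.4.** *Let $h$ be Asplund and let $\Lambda$ be admissible for $(f,h)$ on a ball $U$ centred at $x_0\in\operatorname{dom}f$. Suppose that $G_\Lambda(x_0,\cdot)\ge0$ on $U$. Given $\delta,\eta>0$, there are $\psi\in\Lambda$ and $x\in\operatorname{int}U$ with $d_f(x,x_0)<\eta$ such that*
$$G_\Lambda(x,y)\ge-2\delta\|y-x\|\quad\text{for all }y\in U,\tag{2}$$
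$$G_{\frac12\psi+\frac12\Lambda}(x,y)\ge-2\delta\|y-x\|\quad\text{for all }y\text{ near }x.\tag{3}$$

*Proof.* A *certificate* at $x$ is a triple $(\psi,\theta,\rho)\in\Lambda\times[0,1]\times[0,\infty)$ such that
$$\rho+\delta\theta<2\delta,\qquad G_{(1-\theta)\psi+\theta\Lambda}(x,y)\ge-\rho\|y-x\|\quad\text{for all }y\text{ near }x.$$
Thus a smaller family is allowed a larger error. Let $S$ be the set of points $x\in\operatorname{int}U$ with $d_f(x,x_0)<\eta$ which have a certificate and satisfy, for some $\rho'\in[0,2\delta)$,
$$G_\Lambda(x,y)\ge-\rho'\|y-x\|\quad\text{for all }y\in U.\tag{4}$$
Taking $\theta=1$ and $\rho=\rho'=0$ shows that $x_0\in S$.

By Lemma 2.4 we can fix $x\in S$ and $a\in\partial h(x)$ with
$$h(y)-h(x)\le\langle a,y-x\rangle+\tfrac\delta2\|y-x\|\quad\text{for all }y\in S\text{ near }x.\tag{5}$$
This point satisfies (2). For $\theta\le\frac12$ we have $(1-\theta)\psi+\theta\Lambda\subset\frac12\psi+\frac12\Lambda$, so it suffices to find a certificate at $x$ with $\theta\le\frac12$. Let $(\psi,\theta,\rho)$ be a certificate at $x$ with $\theta>\frac12$, and put $\Lambda_0:=(1-\theta)\psi+\theta\Lambda$.

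*Claim 1: There is $\nu\in\Lambda$ such that $G_{\{\nu\}}(x,y)\ge-(\rho+\delta\theta)\|y-x\|$ for all $y\in S$ near $x$.*

For $y\in U\cap\operatorname{dom}f$ and $\phi\in\Lambda_0+\rho\mathbb B^*$, let
$$\Theta(y,\phi):=(f+\phi+h)(y)-(f+\phi+h)(x)-\langle a,y-x\rangle.$$
The function $\max_\phi\Theta(\cdot,\phi)$ is convex and vanishes at $x$. It is nonnegative near $x$, by the certificate and because $a\in\partial h(x)$. Hence it is nonnegative on all of $U\cap\operatorname{dom}f$.

The minimax theorem gives $\nu\in\Lambda_0$ and $u^*\in\rho\mathbb B^*$ with $\Theta(\cdot,\nu+u^*)\ge0$. By (5), $G_{\{\nu\}}(x,y)\ge-(\rho+\delta/2)\|y-x\|$ for $y\in S$ near $x$. This proves the claim.

We now deform $\Lambda_0$ into $\{\nu\}$. For $t\in[0,1]$ put
$$\Lambda_t:=(1-t)\Lambda_0+t\nu,\qquad\theta_t:=(1-t)\theta,\qquad\rho_t:=\rho+t\delta\theta.$$
Then $\Lambda_t=(1-\theta_t)\psi_t+\theta_t\Lambda$ for some $\psi_t\in\Lambda$, and $\rho_t+\delta\theta_t=\rho+\delta\theta$. Define
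$$F_t(y):=G_{\Lambda_t}(x,y)+\rho_t\|y-x\|,\qquad m(t):=\liminf_{y\to x}\frac{F_t(y)}{\|y-x\|}.$$
On $U\cap\operatorname{dom}f$ we have $F_t=(1-t)F_0+tF_1$. The certificate gives $F_0\ge0$ near $x$, and Claim 1 gives $F_1\ge0$ on $S$ near $x$. Therefore
$$F_t(y)\ge0\quad\text{for all }y\in S\text{ near }x.\tag{6}$$
Fix $\gamma>0$ with $\rho+\delta\theta+3\gamma<2\delta$.

*Claim 2: The function $m$ takes no value in $(-2\gamma,0)$.*

Suppose that $-2\gamma<m(t)<0$. Take a ball $V=\mathbb B(x,\tau)\subset U$ on which $F_t\ge-2\gamma\|\cdot-x\|$, and points $w_j\to x$ in $V$ with $F_t(w_j)<0$. Ekeland's principle gives $z_j\in V$ with
$$F_t(z_j)+3\gamma\|z_j-w_j\|<0,\qquad F_t(y)+3\gamma\|y-z_j\|\ge F_t(z_j)\quad\text{for all }y\in V.\tag{7}$$

The first inequality implies $3\|z_j-w_j\|\le2\|z_j-x\|$, and hence $\|z_j-x\|\le3\|w_j-x\|$. It also gives $-2\gamma\|z_j-x\|\le F_t(z_j)<0$. Consequently $d_f(z_j,x)\to0$.

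The second inequality and (1) give
$$G_{\Lambda_t}(z_j,y)\ge-(\rho_t+3\gamma)\|y-z_j\|\quad\text{for all }y\in V.$$
So $(\psi_t,\theta_t,\rho_t+3\gamma)$ is a certificate at $z_j$ for large $j$. Since $\Lambda_t\subset\Lambda$ and $\rho_t+3\gamma<2\delta$, this also gives (4) at $z_j$ for $y\in V$.

For $y\in U\setminus V$, inequalities (1) and (4) at $x$ give
$$G_\Lambda(z_j,y)\ge-\rho'\|y-z_j\|-\rho'\|z_j-x\|-G_\Lambda(x,z_j).$$
The last two terms tend to zero, while $\|y-z_j\|\ge\tau/2$ for large $j$. Thus, for large $j$, (4) holds at $z_j$ on all of $U$ with a constant smaller than $2\delta$.

It follows that $z_j\in S$ for large $j$. As $F_t(z_j)<0$, this contradicts (6) and proves the claim.

Finally, on $U\cap\operatorname{dom}f$ we have
$$|F_t(y)-F_s(y)|\le(2L+\delta)\,|t-s|\,\|y-x\|.$$
Since $m(0)\ge0$, the function $m$ is either identically $+\infty$ or finite and continuous. By Claim 2, $m(1)\ge0$. Hence $(\nu,0,\rho+\delta\theta+\gamma)$ is a certificate at $x$. ∎

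*Proof of Theorem 3.2.* We may assume $\varepsilon\le1$. The set
$$\Lambda_0:=\{\phi\in\Lambda:\phi(\bar x)\ge M(\bar x)-\varepsilon\}$$
is admissible. If $2L\|y-\bar x\|\le\varepsilon$, the maximum $M(y)$ is attained in $\Lambda_0$. Hence $G_{\Lambda_0}(x_0,\cdot)\ge0$ on a ball $U_0=\mathbb B(x_0,r_0)\subset U$, where $x_0:=\bar x$ and $r_0\le1$.

Put $\delta_n:=2^{-n-2}\varepsilon$. Suppose that $G_{\Lambda_n}(x_n,\cdot)\ge0$ on $U_n=\mathbb B(x_n,r_n)$. Lemma 3.4, with $\delta=\delta_n$ and $\eta=\delta_nr_n$, gives $x_{n+1}$ and $\psi_n$. Let
$$\Lambda_{n+1}:=\tfrac12\psi_n+\tfrac12\Lambda_n+2\delta_n\mathbb B^*.$$
By (3), $G_{\Lambda_{n+1}}(x_{n+1},\cdot)\ge0$ on a ball $U_{n+1}=\mathbb B(x_{n+1},r_{n+1})\subset U_n$ with $r_{n+1}\le r_n/2$. So the construction continues.

The compact sets $\Sigma_n:=\Lambda_n+4\delta_n\mathbb B^*$ decrease and consist of $(L+1)$-Lipschitz functions. Take $\chi\in\bigcap_n\Sigma_n$. Let $\omega_n$ be the supremum of the Lipschitz constants of differences of two members of $\Sigma_n$. Then $\omega_{n+1}\le\omega_n/2+8\delta_n$, so $\omega_n\to0$.

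The sequence $(x_n)$ is Cauchy for $d_f$; let $x$ be its limit in $X$. Lower semicontinuity gives $f(x)\le\lim f(x_n)$. The inequalities $G_{\Lambda_n}(x_n,x)\ge0$ give the reverse. Thus
$$d_f(x_n,x)\le\sum_{j\ge n}\delta_jr_j\le2\delta_nr_n\le r_n/2.\tag{8}$$
In particular, $d_f(x,\bar x)\le\varepsilon$ and $x$ is interior to every $U_n$.

Let $y\in U_0\setminus\{x\}$, and choose $n$ with $y\in U_n\setminus U_{n+1}$. By (8), $r_{n+1}\le2\|y-x\|$ and $\|y-x_{n+1}\|\le2\|y-x\|$. By (2), $G_{\Sigma_n}(x_{n+1},y)\ge0$, and therefore
$$(f+\chi)(y)-(f+\chi)(x_{n+1})\ge-\omega_n\|y-x_{n+1}\|.$$
Using (8) once more, we obtain
$$(f+\chi)(y)-(f+\chi)(x)\ge-\big(2\omega_n+4(L+1)\delta_{n+1}\big)\|y-x\|.$$
As $y\to x$ we have $n\to\infty$, so $0\in\hat\partial(f+\chi)(x)$. Since $\chi\in\Sigma_0=\Lambda_0+\varepsilon\mathbb B^*$, the theorem follows. ∎

### 3.2 Calculus rules

For general lsc functions, part a) of the next corollary and the sum rule below each characterize Asplund spaces [13, Theorems 2.33 and 2.34].

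**Corollary 3.5.** *Let $h$ be Asplund and $f\in\Gamma_h(X)$.*

a) *If $\bar x^*\in\hat\partial_\rho f(\bar x)$ and $\varepsilon>0$, there are $x$ and $x^*\in\hat\partial f(x)$ with $d_f(x,\bar x)\le\varepsilon$ and $\|x^*-\bar x^*\|\le\rho+\varepsilon$.*

b) *The points at which $\hat\partial f$ is nonempty are $d_f$-dense in $\operatorname{dom}f$.*

c) *Suppose that $\|x^*\|\ge\tau>0$ whenever $x^*\in\hat\partial f(x)$ and $f(x)>0$. Then $\tau\,d(w,[f\le0])\le\max\{f(w),0\}$ for all $w\in X$.*

*Proof.* a) Apply Theorem 3.2, with tolerance $\varepsilon/2$, to the family of functions $\langle u^*-\bar x^*,\cdot-\bar x\rangle$ with $\|u^*\|\le\rho+\varepsilon/2$.

b) Given $\bar x\in\operatorname{dom}f$ and $\varepsilon>0$, choose $r\le\varepsilon$ with $f\ge f(\bar x)-\varepsilon$ on $\mathbb B(\bar x,r)$. Ekeland's principle with rate $\kappa=2\varepsilon/r$ gives an interior point $z$ with $d_f(z,\bar x)\le2\varepsilon$ and $0\in\hat\partial_\kappa f(z)$. Now use a).

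c) Let $f^+:=\max\{f,0\}$, $w\in\operatorname{dom}f$ and $0<\kappa<\tau$. Ekeland's principle for $f^+$ gives a point $z$ with $\kappa\|z-w\|\le f^+(w)$. If $f(z)>0$, then $0\in\hat\partial_\kappa f(z)$, and a) contradicts the hypothesis. So $f(z)\le0$. Let $\kappa\uparrow\tau$. ∎

**Theorem 3.6.** *Let $h$ be Asplund and $f_1,\dots,f_m\in\Gamma_h(X)$. Suppose that $\bar x\in\operatorname{dom}f_1$ is interior to the domains of $f_2,\dots,f_m$. For every $x^*\in\hat\partial(f_1+\dots+f_m)(\bar x)$ and $\varepsilon>0$ there are points $x_i$ with $d_{f_i}(x_i,\bar x)\le\varepsilon$ and*
$$x^*\in\hat\partial f_1(x_1)+\dots+\hat\partial f_m(x_m)+\varepsilon\mathbb B^*.$$

*Proof.* Multiples of $h$ are Asplund, so by induction it suffices to treat $m=2$. The function $F(x_1,x_2):=f_1(x_1)+f_2(x_2)$ has the control $h(x_1)+h(x_2)$, which is Asplund by Proposition 2.3. We use the sum norm on $X\times X$.

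Let $L$ be a Lipschitz constant of $f_2$ near $\bar x$. Then $(\bar x,\bar x)$ is a local minimizer of
$$F(x_1,x_2)+L\|x_1-x_2\|+\tfrac\varepsilon3\|x_1-\bar x\|-\langle x^*,x_1-\bar x\rangle.$$
Apply Theorem 3.2, with tolerance $\varepsilon/3$, to the family
$$\langle u^*,x_1-x_2\rangle+\langle v^*-x^*,x_1-\bar x\rangle,\qquad\|u^*\|\le L,\quad\|v^*\|\le\varepsilon/3.$$
We obtain $x_i^*\in\hat\partial f_i(x_i)$ with $\|x_1^*+u^*+v^*-x^*\|\le\varepsilon/3$ and $\|x_2^*-u^*\|\le\varepsilon/3$. Hence $\|x_1^*+x_2^*-x^*\|\le\varepsilon$. Moreover $d_{f_i}(x_i,\bar x)\le(1+L)\varepsilon$, which suffices because $\varepsilon$ is arbitrary. ∎

### 3.3 Necessity of the Asplund property

**Theorem 3.7.** *For a control $h$ on a Banach space $X$ the following are equivalent:*

a) *$h$ is an Asplund function;*

b) *the conclusion of Theorem 3.2 holds for every control $k\le h$ in place of $h$;*

c) *the sum rule of Theorem 3.6 holds in $\Gamma_k(X)$ for every control $k\le h$;*

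d) *for every control $k\le h$, each $f\in\Gamma_k(X)$ has a regular subgradient at some point.*

*Proof.* Statement a) implies the others, by Proposition 2.3 b) and the results above.

For the converse we use the classical construction of a nowhere differentiable support function [17]. If $h$ is not Asplund, some $A_n$ has a nonempty subset $K$ whose nonempty relatively $w^*$-open subsets all have diameter greater than some $c>0$. Let $\sigma_K$ be its support function and put $k:=\sigma_K-n$. Then $k$ is a Lipschitz control and $k\le h$.

Suppose that $-a\in\hat\partial(-k)(x)$. If $b\in K$ satisfies $\langle b,x\rangle>\sigma_K(x)-t^2$, then for $\|v\|=t$,
$$\langle b-a,v\rangle\le k(x+v)-k(x)-\langle a,v\rangle+t^2\le o(t).$$
So these slices of $K$ have diameters tending to zero, a contradiction. Thus $\hat\partial(-k)$ is empty everywhere, and d) fails.

Statement c) fails for the sum $(-k)+k$. Statement b) fails for $f=-k$, $\bar x=0$ and $\Lambda=L\mathbb B^*$, where $L$ is a Lipschitz constant of $k$. ∎

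## 4 DC constrained optimization problems

### 4.1 Abstract constraints

Let $Y$ be a locally convex space, $\mathcal B\subset Y^*$ a nonempty $w^*$-compact convex set, $c\in\mathbb R$, and $Q\subset X$ a closed convex set. We consider the problem
$$\min\varphi(x)\quad\text{s.t.}\quad\Phi(x)\in\mathcal C,\quad x\in Q,\tag{9}$$
where $\mathcal C:=\{y\in Y:\langle\lambda^*,y\rangle\le c\text{ for all }\lambda^*\in\mathcal B\}$. This covers both models of [6]. In the first, $c=1$ and $\mathcal B=\mathcal C^\circ$. In the second, $c=0$, $\mathcal C=-\mathcal K$ is a cone, and $\mathcal B$ generates the positive polar cone $\mathcal K^+$.

**Theorem 4.1.** *Let $h$ be Asplund, $\varphi\in\Gamma_h(X)$ and $\Phi\in\Gamma_h(X,Y,\mathcal B)$. Let $\bar x$ be a local solution of (9) which is interior to $\operatorname{dom}\varphi$ and to $\operatorname{dom}\Phi$. For every $\varepsilon>0$ there are $(\alpha_1,\alpha_2)\in\Delta_2$, $\lambda^*\in\mathcal B$ and $x_0,\dots,x_3\in\mathbb B(\bar x,\varepsilon)$ such that*
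$$0\le\alpha_2\big(c-\langle\lambda^*,\Phi(\bar x)\rangle\big)\le\varepsilon,\tag{10}$$
$$0\in\hat\partial\big(\alpha_1\varphi+\alpha_2\langle\lambda^*,\Phi\rangle+\delta_Q\big)(x_0)+\varepsilon\mathbb B^*,\tag{11}$$
$$0\in\alpha_1\hat\partial\varphi(x_1)+\alpha_2\hat D^*\Phi(x_2)(\lambda^*)+N_Q(x_3)+\varepsilon\mathbb B^*.\tag{12}$$
*Here $\delta_Q$ is the indicator function of $Q$.*

*Proof.* On a small ball around $\bar x$, let $\Lambda$ consist of the functions
$$\alpha_1\big(\varphi-\varphi(\bar x)\big)+\alpha_2\big(\langle\lambda^*,\Phi\rangle-c\big),\qquad(\alpha_1,\alpha_2)\in\Delta_2,\quad\lambda^*\in\mathcal B.$$
This family is convex, pointwise compact and, by Section 2.1, equi-Lipschitz. So it is admissible for $(\delta_Q,h)$. Its maximum is the improvement function used in [6], which vanishes at $\bar x$ and is nonnegative on $Q$ near $\bar x$.

Theorem 3.2, with tolerance $\varepsilon/2$, gives (10) and (11). Theorem 3.6 then gives (12). If some $\alpha_i$ vanishes, we choose $x_i$ by Corollary 3.5 b), so that all the sets in (12) are nonempty. ∎

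We can also pass to the limit. Let $\partial_\ell\varphi(\bar x)$ be the set of $w^*$-limits of nets $x_i^*\in\hat\partial\varphi(x_i)$ with $x_i\to\bar x$. Let $D^*_\ell\Phi(\bar x)(\lambda^*)$ be the set of $w^*$-limits of nets $x_i^*\in\hat D^*\Phi(x_i)(\lambda_i^*)$ with $x_i\to\bar x$ and $\lambda_i^*\to\lambda^*$ in $(\mathcal B,w^*)$.

**Corollary 4.2.** *In the setting of Theorem 4.1, there are $(\alpha_1,\alpha_2)\in\Delta_2$ and $\lambda^*\in\mathcal B$ with*
$$0\in\alpha_1\partial_\ell\varphi(\bar x)+\alpha_2D^*_\ell\Phi(\bar x)(\lambda^*)+N_Q(\bar x),\qquad\alpha_2\big(c-\langle\lambda^*,\Phi(\bar x)\rangle\big)=0.$$
*Moreover $\alpha_1>0$, provided that $0\notin D^*_\ell\Phi(\bar x)(\lambda^*)+N_Q(\bar x)$ for all $\lambda^*\in\mathcal B$ with $\langle\lambda^*,\Phi(\bar x)\rangle=c$.*

*Proof.* The subgradients in (12) are bounded by the Lipschitz constants, so the normal vectors are bounded too. Let $\varepsilon\to0$ along a subnet on which all these elements and the multipliers converge. ∎

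**Remark 4.3.** If $x^*\in\hat\partial f(x)$ and $a\in\partial h(x)$, then $x^*+a\in\partial(f+h)(x)$ for $f\in\Gamma_h(X)$. Passing to the limit gives
$$D^*_\ell\Phi(\bar x)(\lambda^*)\subset\partial\big(\langle\lambda^*,\Phi\rangle+h\big)(\bar x)-\partial h(\bar x),$$
and similarly for $\varphi$. When $h$ is Fréchet differentiable at $\bar x$, the limiting objects therefore equal the regular ones. Corollary 4.2 then reduces, in the present setting, to the local rules of [6].

Without differentiability those exact rules fail even in $\mathbb R^2$. The origin minimizes $2v-|u|$ subject to $|u|-v\le0$. There the objective has no regular subgradient, and zero is not a subgradient of the constraint function.

### 4.2 Cone constraints

The next result allows an extended-valued objective and cones with empty interior. The case $\mathcal K=\{0\}$ gives equality constraints.

**Theorem 4.4.** *Let $\mathcal K$ be a closed convex cone in a normed space $Y$, and put $\mathcal B:=\{\lambda^*\in\mathcal K^+:\|\lambda^*\|\le1\}$. Let $h$ be Asplund, $\varphi\in\Gamma_h(X)$ and $\Phi\in\Gamma_h(X,Y,\mathcal B)$. Let $\bar x\in\operatorname{dom}\varphi\cap\operatorname{int}\operatorname{dom}\Phi$ satisfy $\Phi(\bar x)\in-\mathcal K$. Suppose that, for some $\kappa>0$, it is a local minimizer of $\varphi+\kappa\,d(\Phi(\cdot),-\mathcal K)$.*

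*Then for every $\varepsilon>0$ there are $\lambda^*\in\kappa\mathcal B$ and points $x_1,x_2$, with $d_\varphi(x_1,\bar x)\le\varepsilon$ and $\|x_2-\bar x\|\le\varepsilon$, such that*
$$|\langle\lambda^*,\Phi(\bar x)\rangle|\le\varepsilon,\qquad0\in\hat\partial\varphi(x_1)+\hat D^*\Phi(x_2)(\lambda^*)+\varepsilon\mathbb B^*.$$

*Proof.* We have $\kappa\,d(y,-\mathcal K)=\max_{\lambda^*\in\kappa\mathcal B}\langle\lambda^*,y\rangle$. The family $\{\langle\lambda^*,\Phi\rangle:\lambda^*\in\kappa\mathcal B\}$ is admissible for $(\varphi,(1+\kappa)h)$ near $\bar x$. Apply Theorems 3.2 and 3.6. ∎

By the usual exact penalty argument, the hypothesis holds at a local solution of $\min\{\varphi(x):\Phi(x)\in-\mathcal K\}$ whenever $\varphi$ is Lipschitz near it and the constraint is metrically subregular there.

## 5 Applications to mathematical programming problems

### 5.1 Infinite and semidefinite programming

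**Corollary 5.1.** *Let $T$ be a compact Hausdorff space and $h$ an Asplund function. Let $\varphi,\phi_t\in\Gamma_h(X)$, $t\in T$, be finite-valued, with $t\mapsto\phi_t(x)$ continuous for each $x$. Let $\bar x$ be a local solution of $\min\{\varphi(x):\phi_t(x)\le0,\ t\in T\}$. For every $\varepsilon>0$ there are $(\alpha_1,\alpha_2)\in\Delta_2$, a regular Borel probability measure $\nu$ on $T$, and $x_1,x_2\in\mathbb B(\bar x,\varepsilon)$ such that*
$$0\in\alpha_1\hat\partial\varphi(x_1)+\alpha_2\,\hat\partial\Big(\int_T\phi_t\,\nu(dt)\Big)(x_2)+\varepsilon\mathbb B^*,\qquad\alpha_2\int_T|\phi_t(\bar x)|\,\nu(dt)\le\varepsilon.$$

*Proof.* Take $Y=C(T)$, $\Phi(x)(t)=\phi_t(x)$, $c=0$ and $Q=X$, and let $\mathcal B$ be the set of regular probability measures. Each function $\langle\nu,\Phi\rangle+h$ is finite and convex. It is continuous because it is bounded above by $\max_t(\phi_t+h)$, which is finite, convex and lsc. Apply Theorem 4.1. ∎

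Semidefinite constraints $\Phi(x)\preceq0$ are covered in the same way. By [6, Section 5.3], the DC matrix-mappings with control $h$ are the members of $\Gamma_h(X,\mathbb S^p,\mathcal B)$, where $\mathcal B$ consists of the positive semidefinite matrices of trace one. Theorem 4.1 applies to them whenever $h$ is Asplund.

### 5.2 Stochastic programming

Let $(\Omega,\mathcal A,\mu)$ be a $\sigma$-finite measure space. A *convex integrand* is a family $(h_\omega)_{\omega\in\Omega}$ of controls on $X$ such that $\omega\mapsto h_\omega(x)$ is integrable for every $x$. Its expected functional is
$$\mathcal I_h(x):=\int_\Omega h_\omega(x)\,d\mu.$$
We assume neither that $X$ is separable nor that the local Lipschitz constants are integrable.

**Theorem 5.2.** *For a Banach space $X$ the following are equivalent, where b)–d) are required for all convex integrands over all $\sigma$-finite measure spaces:*

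a) *$X$ has no complemented subspace isomorphic to $\ell_1$;*

b) *if every $h_\omega$ is Asplund, then $\mathcal I_h$ is Asplund;*

c) *if every $h_\omega$ is Fréchet differentiable at a point $x$, then so is $\mathcal I_h$, and $\nabla\mathcal I_h(x)=\int_\Omega\nabla h_\omega(x)\,d\mu$ in the sense of Gelfand;*

d) *if every $h_\omega$ is everywhere Fréchet differentiable, then $-\mathcal I_h$ has a regular subgradient at some point.*

Condition a) holds in all Asplund spaces. It also holds in all $C(K)$ and $L^\infty$ spaces, whose duals are weakly sequentially complete.

For the proof, fix $x\in X$ and put
$$q_\omega(v):=\max\{h_\omega(x+v),h_\omega(x-v)\}-h_\omega(x),\qquad Q_E(v):=\int_Eq_\omega(v)\,d\mu\quad(E\in\mathcal A).$$
These functions are convex, even and nonnegative, and they vanish at $0$. Moreover,
$$|h_\omega(x+v)-h_\omega(x)|\le q_\omega(v).\tag{13}$$
Each $Q_E$ is finite, and lsc by Fatou's lemma, hence continuous. In particular, $\mathcal I_h$ is a control.

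**Lemma 5.3.** *Assume a). If $E_n\downarrow\emptyset$ in $\mathcal A$ and $\varepsilon>0$, there are $n$ and $t>0$ such that $Q_{E_n}(v)\le\varepsilon\|v\|$ whenever $\|v\|\le t$.*

*Proof.* Choose $R>0$ with $Q_\Omega\le1$ on $\mathbb B(0,R)$. By convexity, $Q_\Omega(v)\le\|v\|/R$ on that ball.

Suppose that the lemma fails. By dominated convergence we can choose inductively $n_1<n_2<\cdots$ and vectors $v_j$ such that
$$\|v_j\|\le2^{-j}R,\qquad Q_{D_j}(v_j)>\varepsilon\|v_j\|,\qquad\text{where }D_j:=E_{n_j}\setminus E_{n_{j+1}}.$$
Take $x_j^*\in\partial Q_{D_j}(v_j)$. The subgradient inequalities at $0$ and at $2v_j$ give
$$\varepsilon\|v_j\|<\langle x_j^*,v_j\rangle\le Q_{D_j}(2v_j)\le2^{1-j}.$$
Those at $\pm v$ then give $|\langle x_j^*,v\rangle|\le Q_{D_j}(v)+2^{1-j}$. The sets $D_j$ are disjoint, so $\sum_j|\langle x_j^*,v\rangle|<\infty$ for every $v\in X$.

By uniform boundedness, $\sum_jx_j^*$ is weakly unconditionally Cauchy. It does not converge, since $\|x_j^*\|>\varepsilon$. By the theorems of Bessaga and Pełczyński [1], a space with such a series contains $c_0$, and $X^*$ contains $c_0$ only if $X$ has a complemented copy of $\ell_1$. This contradicts a). ∎

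**Lemma 5.4.** *Let $Z$ be a separable Banach space and let $\mu$ be finite. Let $p_\omega\le C\|\cdot\|$ be seminorms on $Z$, measurable in $\omega$, and put $p:=\int p_\omega\,d\mu$. If every $\partial p_\omega(0)$ is norm separable, then so is $\partial p(0)$.*

*Proof.* The dual of $L^1(\mu;Z)$ consists of the essentially bounded $w^*$-measurable mappings into $Z^*$. Let $\mathcal S$ be the set of those dominated by the seminorm $u\mapsto\int p_\omega(u(\omega))\,d\mu$. It is convex and $w^*$-compact, and its members satisfy $a(\omega)\in\partial p_\omega(0)$ almost everywhere. As in Strassen's theorem [19], Hahn–Banach extension from the constant functions shows that integration maps $\mathcal S$ onto $\partial p(0)$.

Let $(a_s)$ be a dyadic tree in $\partial p(0)$. Its part up to any finite depth lifts to $\mathcal S$: lift the last level and take averages. By compactness, the whole tree lifts to a dyadic tree $(a_s(\cdot))$ in $\mathcal S$. Then
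$$2^{-n}\sum_{|s|=n}\|a_{s0}-a_{s1}\|\le\int2^{-n}\sum_{|s|=n}\|a_{s0}(\omega)-a_{s1}(\omega)\|\,d\mu.$$
For almost every $\omega$, the family $(a_s(\omega))$ is a dyadic tree in $\partial p_\omega(0)$. By Proposition 2.1 the integrand tends to zero almost everywhere, and it is bounded by $2C$. So the left-hand side tends to zero. Apply Proposition 2.1 again. ∎

*Proof of Theorem 5.2.* Fix sets $\Omega_n\uparrow\Omega$ of finite measure.

*a) ⇒ b).* Let $Z\subset X$ be a separable closed subspace, $x\in Z$ and $\varepsilon>0$. The measurable sets
$$E_n:=(\Omega\setminus\Omega_n)\cup\{\omega:\ q_\omega(v)>1\text{ for some }v\in Z\text{ with }\|v\|\le2/n\}$$
decrease to $\emptyset$. Take $n$ and $t$ from Lemma 5.3.

For $\omega\notin E_n$, let $p_\omega$ be the Minkowski functional of $C_\omega:=\{v\in Z:q_\omega(v)\le1\}$. It is measurable in $\omega$ and satisfies $p_\omega\le\frac n2\|\cdot\|$ and $p_\omega\le1+q_\omega$. By Proposition 2.3 b), $p_\omega$ is Asplund on $Z$. Put $p:=\int_{\Omega\setminus E_n}p_\omega\,d\mu$. By Lemma 5.4, $\partial p(0)$ is norm separable.

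Let $v\in Z$ with $\|v\|\le\min\{1/n,t/2\}$. For $\omega\notin E_n$ and $u\in C_\omega$, both $v$ and $v+u/2$ lie in $C_\omega$. By (13), the directional derivative satisfies
$$h_\omega'(x+v;u)\le2\big(h_\omega(x+v+u/2)-h_\omega(x+v)\big)\le4.$$
Hence $h_\omega'(x+v;\cdot)\le4p_\omega$ on $Z$. For $J:=\int_{E_n}h_\omega\,d\mu$ and $\|u\|=1$, we get in the same way
$$J'(x+v;u)\le\tfrac2t\big(Q_{E_n}(v+tu/2)+Q_{E_n}(v)\big)\le3\varepsilon.$$
Thus $\mathcal I_h'(x+v;\cdot)\le4p+3\varepsilon\|\cdot\|$ on $Z$, which gives
$$\partial(\mathcal I_h|_Z)(x+v)\subset4\,\partial p(0)+3\varepsilon\mathbb B_{Z^*}.$$
Countably many such neighbourhoods cover $Z$. So the range of $\partial(\mathcal I_h|_Z)$ lies within $3\varepsilon$ of a separable set. Since $\varepsilon$ is arbitrary, the range is separable.

*a) ⇒ c).* By (13), $|\langle\nabla h_\omega(x),v\rangle|\le q_\omega(v)$, so the Gelfand integral exists. Given nonzero vectors $v_j\to0$, put
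$$R_j(\omega):=\frac{h_\omega(x+v_j)-h_\omega(x)-\langle\nabla h_\omega(x),v_j\rangle}{\|v_j\|}.$$
Then $0\le R_j(\omega)\le2q_\omega(v_j)/\|v_j\|$ and $R_j\to0$ pointwise. The sets
$$E_n:=(\Omega\setminus\Omega_n)\cup\Big\{\omega:\ \sup_jq_\omega(v_j)/\|v_j\|>n\Big\}$$
decrease to $\emptyset$. Given $\varepsilon>0$, take $n$ from Lemma 5.3. Using that lemma on $E_n$ and dominated convergence on its complement, we get $\limsup_j\int R_j\,d\mu\le2\varepsilon$. This proves c).

*b) ⇒ d)* follows from Proposition 2.3 c) and Corollary 3.5 b). The implication *c) ⇒ d)* is immediate.

*d) ⇒ a).* We use the example of [5]. A complemented copy of $\ell_1$ provides a bounded biorthogonal system $(e_n,e_n^*)$ with $\sum_n|\langle e_n^*,x\rangle|<\infty$ for all $x\in X$. Over the counting measure on $\mathbb N$, let
$$h_n(x):=|\langle e_n^*,x\rangle|^{1+1/n}.$$
This is a convex integrand, and each $h_n$ is everywhere Fréchet differentiable. For every $x$ and $t>0$,
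$$\mathcal I_h(x+te_n)+\mathcal I_h(x-te_n)-2\mathcal I_h(x)\to2t\qquad(n\to\infty).$$
So $-\mathcal I_h$ has no regular subgradient at any point. ∎

**Corollary 5.5.** *Suppose that $X$ has no complemented copy of $\ell_1$. Let $g$ and $h$ be convex integrands with every $h_\omega$ Asplund, and put $\varphi:=\mathcal I_g-\mathcal I_h$. Let $\Phi\in\Gamma_k(X,Y,\mathcal B)$ with $k$ Asplund. Then the conclusions of Theorem 4.1 and Corollary 4.2 hold at every local solution of (9) which is interior to $\operatorname{dom}\Phi$.*

*Proof.* By Theorem 5.2, $\mathcal I_h+k$ is a common Asplund control. ∎

The hypothesis on $h_\omega$ holds whenever $h_\omega$ depends on finitely many continuous linear functionals, which may vary with $\omega$. For example, on $C[0,1]$ the corollary applies to any continuous convex function minus $\int_0^1k_t(x(t))\,dt$, where the $k_t:\mathbb R\to\mathbb R$ are convex and $t\mapsto k_t(x(t))$ is integrable for every $x$.

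## 6 Conclusions

We have studied regular subgradients of DC functions without any assumption on the underlying Banach space. The main conclusions are as follows.

1) The fuzzy calculus, with norm estimates and exact regular subgradients, holds whenever the control is an Asplund function. The convex parts are arbitrary.

2) The calculus holds for all controls below $h$ if and only if $h$ is Asplund. We do not know whether its validity on the single class $\Gamma_h(X)$ already forces $h$ to be Asplund.

3) In Banach spaces, the multiplier rules of [6] extend to nondifferentiable Asplund controls, in fuzzy and in limiting form. No Asplund property of the constraint space is needed.

4) Expectation preserves Asplund controls, and Fréchet differentiability of convex integrands, precisely in the spaces without a complemented copy of $\ell_1$. In these spaces the integrable differentiability of the control, assumed in [6], follows from the differentiability of the integrand.
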